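\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\myproof}{\noindent{\bf Proof.\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}

\begin{document}

\title{Pareto Efficiency Adds Nothing to Worst-Case Total Envy\\ with Additive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who refuses to waste anything may have to accept some envy. We ask how much, when envy is summed over all pairs of agents as in the envy index of Aleksandrov, Ge and Walsh. Suppose that $n$ agents have additive utilities for indivisible goods, chores or both, and that every item has utility in $[-1,1]$. We prove that some fractionally Pareto efficient allocation has total envy at most $\lfloor n^2/4\rfloor$. This is optimal even if efficiency is dropped. Known fair and efficient allocations give only $n(n-1)/2$, and this is inherent: for goods, envy-freeness up to one item and fractional Pareto efficiency can together force total envy arbitrarily close to $n(n-1)/2$. For goods with integer utilities, we compute a Pareto efficient allocation meeting the optimal bound in pseudo-polynomial time. We also confirm the conjecture that the utilitarian price of the envy index for goods is $n$.
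\end{abstract}

\section{Introduction}

Envy-freeness and Pareto efficiency are two basic goals in resource allocation. With indivisible items, the first may be out of reach, and the usual response is to limit the envy of each agent for each other agent to one item. Such a guarantee does not say how widespread envy is. It is met when one pair of agents is in dispute, and also when all pairs are. Aleksandrov, Ge and Walsh \cite{agw} take a different view, modelled on the measurement of inequality. Their \emph{envy index} adds up the envy over all pairs and divides by the total value that the agents place on the items. They observe that minimizing this index conflicts with efficiency, and suggest choosing an allocation of least index from among the Pareto efficient ones. We ask how envious this allocation can be. In other words, how much envy can efficiency force on a society?

Let there be $n$ agents with additive utilities, scaled so that each item has utility in $[-1,1]$. Two bounds follow quickly from the literature. Without efficiency, the least total envy is $\lfloor n^2/4\rfloor$ in the worst case, by results on subsidies \cite{brustle,lms}. With efficiency, it is at most $n(n-1)/2$, by results on envy-freeness up to one item (EF1) and its variants \cite{mnw,bkv,mahara,bv}. We know of no better bound. This leaves open whether efficiency nearly doubles the worst case.

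\emph{Our results:} We show that efficiency does not raise the worst case at all. For goods, chores or any mixture of them, there is a fractionally Pareto efficient allocation in which the total envy within \emph{every} set of $k$ agents is at most $\lfloor k^2/4\rfloor$ (Theorem~\ref{thm:main}). The proof uses a new kind of market outcome, which we call a \emph{centred} allocation. Our remaining results concern goods. Almost all of this envy can be forced by efficiency alone, in problems that have an envy-free allocation (Theorem~\ref{thm:forced}). Conversely, minimizing envy loses a factor of at most $n$ in utilitarian welfare, as conjectured in \cite{agw} (Theorem~\ref{thm:price}). We next show that EF1 cannot be added to our main theorem. There are problems in which EF1 and fractional Pareto efficiency each allow an envy index close to 0, but together force an index close to 1 (Theorem~\ref{thm:efone}). Finally, we give an auction that achieves the envy bound and efficiency up to an additive $\epsilon$, in time polynomial in the input size and $1/\epsilon$. With integer utilities, it achieves the envy bound and Pareto efficiency exactly in pseudo-polynomial time (Theorem~\ref{thm:alg}).

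\section{Formal background}\label{sec:form}

There are $n\geq 2$ agents $1,\ldots,n$ and a set $O$ of $m\geq 1$ indivisible items. Agent $i$ has utility $u_i(o)\in[-1,1]$ for item $o$, and utility $u_i(B)=\sum_{o\in B}u_i(o)$ for a bundle $B$. Any additive problem can be put in this form by dividing all utilities by the same number. We speak of \emph{goods} when no utility is negative. An \emph{allocation} $A=(A_1,\ldots,A_n)$ partitions all of $O$ into possibly empty bundles. Its \emph{utilitarian welfare} is $W(A)=\sum_i u_i(A_i)$.

An allocation is \emph{Pareto efficient} (PO) if no allocation makes some agent better off and none worse off. It is \emph{fractionally Pareto efficient} (fPO) if this remains so when the competing allocation may split items, with utilities extended linearly. Thus fPO implies PO. An allocation of goods is \emph{EF1} if, whenever $u_i(A_j)>u_i(A_i)$, some $o\in A_j$ has $u_i(A_j\setminus\{o\})\leq u_i(A_i)$ \cite{lipton,budish}.

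The \emph{envy} of $i$ for $j$ and the \emph{total envy} are
\[
e_{ij}=\max\{0,\,u_i(A_j)-u_i(A_i)\},\qquad E(A)=\sum_{i=1}^n\sum_{j=1}^n e_{ij}.
\]
For goods, let $U=\sum_i u_i(O)$, which we assume is positive. The \emph{envy index} of \cite{agw} is $E(A)/U$. As $U$ does not depend on $A$, the same allocations minimize the index and the total envy. With common utilities, the envy index equals the Gini index. This case already gives a lower bound.

\begin{observation}\label{obs:lower}
Suppose all agents have utility 1 for all items, and $m\equiv\lfloor n/2\rfloor \pmod n$. Then every allocation has total envy at least $\lfloor n^2/4\rfloor$.
\end{observation}

\myproof
With $x_i=|A_i|$, the total envy is $\sum_{i<j}|x_i-x_j|$. If $x_i\geq x_j+2$, moving an item from $i$ to $j$ reduces $|x_i-x_j|$, and does not increase $|x_i-x_k|+|x_j-x_k|$ for any other $k$. At a minimum, bundle sizes therefore differ by at most one. There are then $\lfloor n/2\rfloor$ larger and $\lceil n/2\rceil$ smaller bundles, and the total envy is the product of these numbers.
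\myqed

We can now explain the two bounds in the introduction. First, there always exist an allocation and payments $y_i\in[0,1]$ with $u_i(A_i)+y_i\geq u_i(A_j)+y_j$ for all $i,j$ \cite{brustle,lms}. This gives $E(A)\leq\sum_{i<j}|y_i-y_j|\leq\lfloor n^2/4\rfloor$, since each threshold in $[0,1]$ separates at most $\lfloor n^2/4\rfloor$ pairs of payments. The allocation need not be PO. Second, there always exists an fPO allocation with $e_{ij}\leq 1$ for all $i,j$ \cite{bkv,mahara,bv}. In a PO allocation no two agents envy each other, as they could swap bundles. This gives $E(A)\leq n(n-1)/2$.

\section{A motivating example}\label{sec:mot}

Dana, Eli and Fay are leaving a shared flat and must divide a lamp, a sofa and a piano. They score the items out of 10.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & Lamp & Sofa & Piano\\ \hline
Dana & 1 & 10 & 10\\
Eli & 0 & 1 & 10\\
Fay & 0 & 0 & 1\\ \hline
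\end{tabular}
\end{center}

Only one allocation gives everybody positive utility: Dana takes the lamp, Eli the sofa and Fay the piano. It passes many of the usual tests. It maximizes the product of utilities, it is EF1 and PO, and its Gini index is zero. Yet each of the three pairs contributes 9 points of envy, and the envy index is $27/33$. If Eli takes the piano and Dana the rest, we are still efficient and the index falls to $1/33$.

Some envy must be accepted in general. Had there been a single item, worth 10 to each flatmate, every allocation would have had 20 points of envy. We will see that nothing worse can happen. However many items there are and however they are scored, the three flatmates have an efficient allocation with at most 20 points of envy.

One might hope to prove this by making the result on payments efficient. For fPO, this fails with two agents and two goods. Let the utilities be $(\frac12,1)$ for agent 1 and $(\frac13,\frac34)$ for agent 2. If one agent gets both goods, the other has envy above 1, which payments in $[0,1]$ cannot remove. If agent 1 gets just the first good, swapping bundles raises the welfare from $\frac54$ to $\frac43$, so no payments remove all envy. If agent 1 gets just the second good, trading half of it for the first good shows that the allocation is not fPO. We therefore need some other way to certify that total envy is small.

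\section{Centred allocations}\label{sec:centred}

Give each agent $i$ a weight $w_i>0$, and each item the \emph{price} $p(o)=\max_i w_iu_i(o)$. The price of a bundle is the sum of the prices of its items. We may think of $w_i$ as what agent $i$ would pay for one unit of utility. Given a \emph{level} $\tau\in\mathbb{R}$, the \emph{surplus} of agent $i$ is $s_i=p(A_i)-\tau$. We write $w_{\min}=\min_i w_i$. An allocation $A$ is \emph{centred} if there are weights and a level such that, for every agent $i$:
\begin{enumerate}
\item[(C1)] $w_iu_i(o)=p(o)$ for all $o\in A_i$;
\item[(C2)] $s_i\geq -w_i/2$;
\item[(C3)] $s_i\leq w_{\min}/2$, or $s_i\leq p(o)/2$ for some $o\in A_i$.
\end{enumerate}
Roughly speaking, everybody spends the same amount to within half an item on either side. By (C1), $A$ maximizes $\sum_i w_iu_i(A_i)$ even when items may be split. As the weights are positive, we have the following.

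\begin{observation}\label{obs:fpo}
Every centred allocation is fPO.
\end{observation}

Surpluses are measured in money, and the agents convert money to utility at different rates. The difference of two surpluses therefore says little about envy. What does bound envy is their \emph{relative} difference,
\[
\rho(a,b)=\frac{|a-b|}{2\max\{|a|,|b|\}},\qquad \rho(0,0)=0,
\]
in which the weights no longer appear.

\begin{lemma}\label{lem:pair}
In a centred allocation, $e_{ij}+e_{ji}\leq\rho(s_i,s_j)$ for all agents $i,j$.
\end{lemma}

\myproof
Suppose that $e_{ij}>0$. By (C1), $w_iu_i(A_i)=\tau+s_i$. By the definition of prices, $w_iu_i(A_j)\leq\tau+s_j$. Hence
\begin{equation}\label{eq:price}
w_ie_{ij}\leq s_j-s_i.
\end{equation}
In particular $s_i<s_j$. So at most one of $e_{ij},e_{ji}$ is positive, and it is enough to bound $e_{ij}$. Let $R=\max\{|s_i|,|s_j|\}=\max\{-s_i,s_j\}>0$. If $w_i\geq 2R$, the claim follows from (\ref{eq:price}).

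Suppose instead that $w_i<2R$. By (C2), $-s_i\leq w_i/2<R$. Hence $R=s_j$ and $s_i+s_j>0$. Since $2s_j>w_i\geq w_{\min}$, (C3) gives an item $o\in A_j$ with $p(o)\geq 2s_j$. Agent $i$ has utility at most 1 for this item, so
\[
w_iu_i(A_j)\leq p(A_j)-p(o)+w_i\leq \tau-s_j+w_i.
\]
Subtracting $w_iu_i(A_i)=\tau+s_i$ and dividing by $w_i$, we get
\[
e_{ij}\leq 1-\frac{s_i+s_j}{w_i}\leq 1-\frac{s_i+s_j}{2s_j}=\frac{s_j-s_i}{2s_j}=\rho(s_i,s_j).
\]
This proves the lemma.
\myqed

One relative difference can be as large as 1, but they cannot all be large at once.

\begin{lemma}\label{lem:cut}
For any real numbers $s_1,\ldots,s_k$, we have $\sum_{i<j}\rho(s_i,s_j)\leq\lfloor k^2/4\rfloor$.
\end{lemma}

\myproof
Order the numbers so that $|s_1|\geq\cdots\geq|s_k|$. Let $\xi_1,\ldots,\xi_{k-1}$ be independent random signs in $\{-1,1\}$, where $\xi_t$ has mean $s_{t+1}/s_t\in[-1,1]$ if $s_t\neq0$, and mean 1 otherwise. Put $X_1=1$ and $X_{t+1}=X_t\xi_t$.

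Let $i<j$. If $s_i\neq0$, then $X_iX_j=\xi_i\cdots\xi_{j-1}$ has mean $s_j/s_i$. Indeed, the product of the means telescopes when $s_j\neq 0$, and has a zero factor when $s_j=0$. Hence
\[
\Pr[X_i\neq X_j]=\frac12\Bigl(1-\frac{s_j}{s_i}\Bigr)=\rho(s_i,s_j).
\]
If $s_i=0$, then $s_j=0$, and this probability and $\rho(s_i,s_j)$ are both zero. The sum in the lemma is thus the expected number of pairs with different signs. Among any $k$ signs, there are at most $\lfloor k^2/4\rfloor$ such pairs.
\myqed

It remains to find a centred allocation. We credit each agent with an imaginary half unit of utility, and then balance spending up to one item. The balancing argument is adapted from Mahara \cite{mahara} and from Barman and Verma \cite{bv}. We give it in full. It uses the KKM theorem \cite{kkm} in the following form. Let $\Delta=\{w\in\mathbb{R}^n_{\geq0}:\sum_iw_i=1\}$, and let $D_1,\ldots,D_n\subseteq\Delta$ be closed. If every $w\in\Delta$ lies in some $D_i$ with $w_i>0$, then the sets $D_i$ have a common point.

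\begin{theorem}\label{thm:exist}
Every problem with additive utilities and item utilities in $[-1,1]$ has a centred allocation.
\end{theorem}

\myproof
Call a problem \emph{generic} if no $u_i(o)$ is zero and
\[
\prod_{t=1}^k u_{i_t}(o_t)\neq\prod_{t=1}^k u_{i_{t+1}}(o_t)
\]
for all $k\geq2$, distinct agents $i_1,\ldots,i_k$ and distinct items $o_1,\ldots,o_k$, where $i_{k+1}=i_1$. Until the last step, we assume that the problem is generic.

\emph{Step 1: choosing the weights.} For any $w\in\Delta$, define prices as above, and let $F(w)$ be the non-empty set of allocations satisfying (C1). The \emph{score} of agent $i$ in $A\in F(w)$ is
\[
V_i(A)=w_i\bigl(u_i(A_i)+\tfrac12\bigr)=p(A_i)+w_i/2.
\]
Let $L_i$ be the set of $w\in\Delta$ for which some $A\in F(w)$ has $V_i(A)\leq V_j(A)$ for all $j$. Each $L_i$ is a finite union of polytopes, so it is closed. The sets $L_i$ cover $\Delta$. Moreover, $w_i=0$ implies $w\in L_i$. In this case all prices, and hence all scores, are non-negative, whilst the score of $i$ is zero.

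We claim that the sets $L_i$ have a common point. Suppose not. Let $f_i(w)$ be the distance from $w$ to $L_i$, and let $D_i$ be the closed set on which $f_i=\max_jf_j$. At every $w$ this maximum is positive, so an agent $i$ attaining it has $w\notin L_i$ and thus $w_i>0$. By the KKM theorem, there is a point at which all the $f_i$ are equal, and so all positive. This is impossible, as the $L_i$ cover $\Delta$. From now on, fix $w\in\bigcap_iL_i$.

\emph{Step 2: the weights are bounded away from zero.} Let $i$ have the least weight and $j$ the greatest. Every item has
\begin{equation}\label{eq:chore}
p(o)\geq w_iu_i(o)\geq-w_{\min}.
\end{equation}
Take $A\in F(w)$ in which $j$ has the lowest score. Then
\[
w_j/2-mw_{\min}\leq V_j(A)\leq V_i(A)\leq(m+\tfrac12)w_{\min}.
\]
Since $w_j\geq1/n$, we obtain $w_{\min}\geq 1/(n(4m+1))$.

\emph{Step 3: choosing the level and the allocation.} Join agent $i$ to item $o$ whenever $w_iu_i(o)=p(o)$. The allocations in $F(w)$ are those that give each item to one of its neighbours. This graph is a forest. Indeed, a cycle would give equations $w_{i_t}u_{i_t}(o_t)=w_{i_{t+1}}u_{i_{t+1}}(o_t)$, and multiplying them and cancelling the weights would contradict genericity. Root each tree at an agent. Note that no price is zero.

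Let $o$ be adjacent to agent $i$ and to at least one other agent. We say that $o$ \emph{favours} $i$ in $A$ if either $p(o)>0$ and $o\in A_i$, or $p(o)<0$ and $o\notin A_i$. Let $\ell_i$ be the least score of $i$ over $F(w)$. Items can be assigned to their neighbours independently, so every $A\in F(w)$ has
\begin{equation}\label{eq:favour}
V_i(A)=\ell_i+\sum_{o\text{ favours }i\text{ in }A}|p(o)|.
\end{equation}
Set $\tau=\max_{A\in F(w)}\min_jV_j(A)$. As $w\in L_i$, we have $\ell_i\leq\tau$ for every $i$.

Start from an allocation $A\in F(w)$ in which all scores are at least $\tau$. The agents now take turns, in order of increasing depth. In her turn, agent $i$ repeats the following move for as long as some child item $o$ of $i$ favours her and has $V_i(A)-|p(o)|\geq\tau$. If $p(o)>0$, she passes $o$ to a child of $o$. If $p(o)<0$, she takes $o$ from the child of $o$ who holds it. After the move, $o$ no longer favours $i$, so her turn is finite. The move lowers her score by $|p(o)|$, raises the score of one deeper agent, and changes no other bundle. Thus the allocation stays in $F(w)$, all scores stay at least $\tau$, and no bundle changes after its owner's turn.

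The final allocation $A$ satisfies (C1). It satisfies (C2) because $s_i=V_i(A)-\tau-w_i/2$. For (C3), consider an agent $i$. If no item favours her, then $V_i(A)=\ell_i\leq\tau$, so $s_i<0$ and (C3) holds. Otherwise, some item $o$ that favours her has $V_i(A)-|p(o)|\leq\tau$. If a child item favours her, this is because her turn ended. If only her parent item does, it follows from (\ref{eq:favour}) and $\ell_i\leq\tau$. As $|p(o)|=w_i|u_i(o)|\leq w_i$, we get
\[
s_i\leq|p(o)|-w_i/2\leq|p(o)|/2.
\]
If $p(o)>0$, then $o\in A_i$. If $p(o)<0$, then $|p(o)|\leq w_{\min}$ by (\ref{eq:chore}). In both cases (C3) holds.

\emph{Step 4: arbitrary problems.} Genericity excludes only the zeros of finitely many non-zero polynomials. Any problem is therefore a limit of generic problems with item utilities in $[-1,1]$. Apply Steps 1 to 3 to each of these. There are finitely many allocations, the weights lie in $\Delta$, and $|\tau|\leq m+\frac12$. So along a subsequence, the allocation is constant and the weights and level converge. The limiting weights are positive by Step 2. For a fixed allocation, (C1) to (C3) are closed conditions on the utilities, weights and level. They therefore hold in the limit.
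\myqed

\section{Relationship to Pareto efficiency}\label{sec:pe}

We can now answer our question.

\begin{theorem}\label{thm:main}
Every problem with additive utilities and item utilities in $[-1,1]$ has an fPO allocation $A$ such that, for every set $N$ of agents,
\[
\sum_{i,j\in N}e_{ij}\leq\lfloor |N|^2/4\rfloor.
\]
In particular, $E(A)\leq\lfloor n^2/4\rfloor$. For every $n$, this bound on $E(A)$ is optimal, even for goods with common utilities and without any efficiency requirement.
\end{theorem}

\myproof
Take a centred allocation, which exists by Theorem~\ref{thm:exist} and is fPO by Observation~\ref{obs:fpo}. Sum Lemma~\ref{lem:pair} over the pairs in $N$, and apply Lemma~\ref{lem:cut} to the surpluses of the agents in $N$. Optimality is Observation~\ref{obs:lower}.
\myqed

The case $|N|=2$ shows that no agent envies another by more than 1. So the low total is not bought by creating a few large envies. It also follows that $\sum_{i,j}\phi(e_{ij})\leq\lfloor n^2/4\rfloor\phi(1)$ for every increasing convex $\phi$ with $\phi(0)=0$.

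To restate the theorem for the envy index, consider goods. Suppose that every agent gives the same total value to the goods, and that no good makes up more than a fraction $\alpha$ of this total. Scaling the total to $1/\alpha$ gives item utilities in $[0,1]$ and $U=n/\alpha$. Hence some fPO allocation has
\[
\text{envy index}\ \leq\ \frac{\alpha}{n}\Bigl\lfloor\frac{n^2}{4}\Bigr\rfloor\ \leq\ \frac{\alpha n}{4}.
\]
The first bound is attained by the problems of Observation~\ref{obs:lower}, in which $\alpha=1/m$.

Theorem~\ref{thm:main} compares two worst cases. In a particular problem, efficiency can add to the least total envy, though by no more than $\lfloor n^2/4\rfloor$. It can add nearly this much.

\begin{theorem}\label{thm:forced}
For every $n\geq3$, there is a problem with item utilities in $\{0,1\}$ that has an envy-free allocation, but in which every PO allocation has total envy at least $\lfloor(n-1)^2/4\rfloor$.
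\end{theorem}

\myproof
Let $r=\lfloor(n-1)/2\rfloor$. There are $rn$ ordinary goods, worth 0 to agent $n$ and 1 to everyone else. One special good is worth 1 to agent $n$ and 0 to everyone else. It is envy-free to give every agent $r$ ordinary goods and to give agent $n$ the special good as well. In a PO allocation, however, the first $n-1$ agents hold all the ordinary goods. Since $rn\equiv r\pmod{n-1}$, Observation~\ref{obs:lower} applies to these agents.
\myqed

We can also reverse the question, and ask how much efficiency is lost by minimizing envy. The \emph{utilitarian price} of the envy index \cite{agw} divides the greatest welfare of a PO allocation by the least welfare of an allocation minimizing the index. Aleksandrov, Ge and Walsh report examples in which it grows as $n$, and conjecture a matching upper bound. This has a short proof.

\begin{theorem}\label{thm:price}
For goods with additive utilities, the utilitarian price of the envy index is at most $n$, and can be arbitrarily close to $n$.
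\end{theorem}

\myproof
Let $A$ minimize the envy index, and let $B$ be any allocation. Then
\[
U-nW(A)=\sum_{i,j}\bigl(u_i(A_j)-u_i(A_i)\bigr)\leq E(A)\leq E(B)\leq\sum_{i\neq j}u_i(B_j)=U-W(B).
\]
So $W(B)\leq nW(A)$. For the lower bound, take $n$ goods, each worth 1 to agent 1 and $\epsilon\in(0,1)$ to the others. The index is zero exactly when each agent gets one good. The price is $n/(1+(n-1)\epsilon)$, which tends to $n$ as $\epsilon$ tends to zero.
\myqed

\section{Relationship to envy-freeness up to one item}\label{sec:efone}

For goods, there is always an allocation that is EF1 and fPO \cite{bkv}. There is always one that is EF1 with total envy at most $\lfloor n^2/4\rfloor$, since the allocation of \cite{brustle} is EF1. By Theorem~\ref{thm:main}, there is always one that is fPO with total envy at most $\lfloor n^2/4\rfloor$. We next show that, for $n\geq3$, we cannot always have all three properties. Indeed, the simple bound of $n(n-1)/2$ for EF1 and fPO allocations cannot be improved.

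\begin{theorem}\label{thm:efone}
For every $n\geq2$ and $\epsilon\in(0,\frac16)$, there is a problem with $2n$ goods and item utilities in $[0,1]$ in which every allocation that is both EF1 and fPO has total envy at least $(1-2\epsilon)n(n-1)/2$ and envy index at least $1-6\epsilon$. In the same problem, some EF1 allocation and some fPO allocation each have envy index at most $3\epsilon$.
\end{theorem}

\myproof
We extend the example of Section~\ref{sec:mot}. Let $\eta=\epsilon/n$. There are $n$ large goods $o_1,\ldots,o_n$ and $n$ identical tokens. Agent $k$ has utility $\eta^k$ for each token, and
\[
u_k(o_j)=\begin{cases}0&\text{if }j<k,\\ \epsilon&\text{if }j=k,\\ 1&\text{if }j>k.\end{cases}
\]
The tokens together are worth at most $\epsilon$ to any agent. Hence $n(n-1)/2\leq U\leq n(n-1)/2+2n\epsilon$.

Let $A$ be EF1 and fPO. Every agent has positive utility in $A$. Indeed, an agent with utility zero holds no token, so another agent holds at least two, and this violates EF1.

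We show by downward induction on $k$ that $o_k\in A_k$. Suppose that this holds for all $j>k$, but that $o_k\in A_i$ with $i\neq k$. If $i>k$, then moving $o_k$ to agent $k$ is a Pareto improvement. So $i<k$. Agent $k$ has positive utility and holds none of $o_k,\ldots,o_n$, so she holds a token. Let her give it to agent $i$ in return for a fraction $\eta^i$ of $o_k$. The utility of $i$ is unchanged, and $k$ gains $\epsilon\eta^i-\eta^k\geq\eta^i(\epsilon-\eta)>0$. This contradicts fPO, and completes the induction.

For $i<j$, we now have $u_i(A_j)\geq1$ and $u_i(A_i)\leq2\epsilon$. So $E(A)\geq(1-2\epsilon)n(n-1)/2$, and the envy index is at least $(1-2\epsilon)/(1+4\epsilon)\geq1-6\epsilon$.

For the last claim, give $o_1$ to agent 1, and give $o_{k+1}$ to agent $k$ for each $k<n$. Without the tokens, no agent $k<n$ has any envy. However we add the tokens, the envy of such an agent sums to at most $\epsilon$, and that of agent $n$ sums to at most $u_n(O)\leq2\epsilon$. The envy index is thus at most $(n+1)\epsilon/U\leq3\epsilon$. If agent 1 gets all the tokens, each good is with an agent who values it most, so the allocation is fPO. If instead each agent gets one token, the allocation is EF1. This is because each agent has positive utility for at most one large good in any other bundle.
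\myqed

Theorem~\ref{thm:efone} explains the need for the half unit in our scores. For goods, the familiar way to balance spending up to one item yields EF1 and fPO allocations \cite{bkv}, and so cannot give a bound below $n(n-1)/2$. Maximizing the product of utilities, as in \cite{mnw}, does no better. If we delete the tokens from the problem above, the only allocation with a positive product gives each $o_k$ to agent $k$. Its total envy is $(1-\epsilon)n(n-1)/2$.

\section{Computational complexity}\label{sec:com}

Minimizing the envy index is NP-hard \cite{agw}, and our proof of Theorem~\ref{thm:exist} is topological. For goods, however, a simple auction finds an allocation that is almost centred.

Fix a positive integer $K$ and let $\delta=1/K$. Each agent $i$ has a \emph{target} $\lambda_i$, which is initially $m$. Each good starts with an agent who values it most. A good $o$ currently held by agent $j$ has price $q(o)=u_j(o)/\lambda_j$. Agent $i$ is \emph{short} if $u_i(A_i)+\frac12<\lambda_i$. While there is a short agent, we pick one, say $i$, and perform one step:
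\begin{itemize}
\item if some good $o$ has $u_i(o)/\lambda_i>q(o)$, then $i$ takes one such good;
\item otherwise, $i$ lowers her target by $\delta/2$.
\end{itemize}

\begin{theorem}\label{thm:alg}
Consider goods with additive utilities and rational item utilities in $[0,1]$, and let $\epsilon>0$. In time polynomial in the input size and $1/\epsilon$, we can find an allocation $A$ with $E(A)\leq\lfloor n^2/4\rfloor+\epsilon$ such that no Pareto improvement on $A$, even a fractional one, gives any agent a gain of more than $\epsilon$. If item utilities are instead integers in $\{0,\ldots,M\}$, we can find a PO allocation with total envy at most $\lfloor n^2/4\rfloor M$ in time polynomial in $n$, $m$ and $M$.
\end{theorem}

\myproof
Targets are multiples of $\delta/2$, as is $\frac12$, and a target is lowered only when it exceeds $\frac12$. So targets stay in $[\frac12,m]$, and each is lowered at most $2mK$ times. Prices never fall. The price of a good rises whenever the good moves, and it has at most $2nmK$ possible values. The auction therefore stops after $O(nm^2K)$ steps.

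We claim that, throughout the auction, every agent $i$ satisfies
\begin{align}
&u_i(o)/\lambda_i\leq(1+\delta)q(o)\quad\text{for all }o\in O,\label{eq:inv1}\\
&u_i(A_i)-\tfrac12\max_{o\in A_i}u_i(o)\leq\lambda_i,\label{eq:inv2}
\end{align}
where an empty maximum is zero. Both hold at the start. As prices never fall, we need to check (\ref{eq:inv1}) only when $i$ lowers her target. Just before this, $u_i(o)/\lambda_i\leq q(o)$ for all $o$. The new target is at least $\frac12$, so the old one is at most $1+\delta$ times the new one. Thus (\ref{eq:inv1}) is preserved. The left side of (\ref{eq:inv2}) does not increase when $i$ loses a good. When $i$ takes a good, it becomes at most her previous utility plus $\frac12$, which is below $\lambda_i$ because she was short. When $i$ lowers her target, she was short and $\delta/2\leq\frac12$, so the new target still exceeds $u_i(A_i)$. Thus (\ref{eq:inv2}) is preserved.

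At the end, define $u'_i(o)=\min\{u_i(o),\lambda_iq(o)\}\in[0,1]$. Then $u'_i$ agrees with $u_i$ on the goods in $A_i$. For the utilities $u'$, take the weights $w_i=1/\lambda_i$ and the level $\tau=1$. The prices of Section~\ref{sec:centred} are then equal to $q$, and (C1) holds. Condition (C2) says that no agent is short, and (C3) follows from (\ref{eq:inv2}). So $A$ is centred for $u'$, and its total envy under $u'$ is at most $\lfloor n^2/4\rfloor$ by Lemmas~\ref{lem:pair} and~\ref{lem:cut}. By (\ref{eq:inv1}), $u_i(o)\leq(1+\delta)u'_i(o)\leq u'_i(o)+\delta$. Under the true utilities, we therefore have $E(A)\leq\lfloor n^2/4\rfloor+\delta nm$.

Next, let $B$ be a fractional allocation that makes nobody worse off. By (\ref{eq:inv1}), and as no price exceeds 2,
\[
\sum_i\frac{u_i(B_i)-u_i(A_i)}{\lambda_i}\leq(1+\delta)q(O)-q(O)\leq2\delta m.
\]
Every term is non-negative and $\lambda_i\leq m$, so no agent gains more than $2\delta m^2$. Taking $K=\lceil2nm^2/\epsilon\rceil$ proves the first claim.

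For integer utilities, divide them by $M$ and take $\epsilon=1/(2M)$. The total envy is a multiple of $1/M$, as is the gain of any agent in any allocation that does not split goods. Both errors therefore vanish.
\myqed

\section{Related work}\label{sec:rel}

Aggregate measures of envy go back to Feldman and Kirman \cite{feldman}, and have been studied axiomatically by Bosmans and \"Ozt\"urk \cite{bosmans}. The envy index, its utilitarian price, and the proposal to minimize it among efficient allocations all come from \cite{agw}. Total envy has also been studied in house allocation, where each agent gets at most one item. Hosseini, Kumar and Roy \cite{hkr} and Madathil, Misra and Sethia \cite{mms} consider the complexity of minimizing it in this setting, and how this interacts with welfare.

Caragiannis et al.\ \cite{mnw} proved that EF1 and PO allocations of goods exist. Barman, Krishnamurthy and Vaish \cite{bkv} strengthened PO to fPO, and introduced the idea of balancing spending up to one item. Mahara \cite{mahara} settled the case of chores. Barman and Verma \cite{bv} obtained fPO together with two variants of EF1 for mixtures of goods and chores. These results bound each envy separately. Our proof of Theorem~\ref{thm:exist} follows the pattern of the last two papers, which perturb the problem, apply the KKM theorem, and move items along a forest. In particular, the sets of weights at which an agent has the cheapest bundle are used in \cite{bv}, and the KKM theorem was applied to welfare weights for indivisible items earlier by Igarashi and Meunier \cite{im}. Our additions are the half unit in the scores, and the bound on total envy that it makes possible through Lemmas~\ref{lem:pair} and~\ref{lem:cut}. The same half unit distinguishes Webster's method of apportionment from that of Adams \cite{by}. Our auction borrows its small increments from Bertsekas \cite{bertsekas}, and the passage from approximate to exact efficiency for integer utilities from \cite{bkv}.

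Brustle et al.\ \cite{brustle} showed that a subsidy of one unit per agent eliminates envy for goods. Lu, Mackenzie and Suzuki \cite{lms} extended this to mixtures of goods and chores. Unit subsidies have been combined with efficiency in some dichotomous domains (e.g.\ \cite{ss}), but Section~\ref{sec:mot} shows that they cannot be combined with fPO in general. The constant $\frac14$ also appears in work on subsidies for proportionality \cite{wzz}; see \cite{gsw} for mixed items. There, each agent is compared with one fixed share rather than with every other bundle.

\section{Conclusions}\label{sec:con}

We asked how much envy Pareto efficiency can force when utilities are additive. In units of the largest absolute utility of an item, the worst case is exactly $\lfloor n^2/4\rfloor$. This is the amount already forced by identical items and identical agents. Centred allocations meet this bound within every set of agents at once. By contrast, insisting on both EF1 and fPO for goods can nearly double the worst case when there are many agents, and can move the envy index of a single problem from almost 0 to almost 1.

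We leave three questions open. First, does every problem with goods have an allocation that is EF1, is PO but not necessarily fPO, and has total envy at most $\lfloor n^2/4\rfloor$? Theorem~\ref{thm:efone} does not rule this out. Second, can a PO allocation meeting this bound be found in polynomial time? Third, our scores suggest a simple rule for goods, which is to maximize $\prod_i(u_i(A_i)+\frac12)$. We do not know whether this rule meets the bound.

\end{document}
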